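# Friendship, Altruism, and the Approximability of the Best Stable Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anshelevich, Bhardwaj and Hoefer studied stable matching among players who give weight $\alpha_d$ to the rewards of players at distance $d$. For equal reward sharing, their algorithm finds a stable matching within a factor $\rho=\frac{2+2\alpha_1}{1+2\alpha_1+\alpha_2}$ of the social optimum. We ask whether an efficient algorithm can do better when it is compared only with the best *stable* matching. Whenever $\alpha_1>\alpha_2$, we show that every smaller constant factor is NP-hard to achieve, even in games whose social optimum is stable. This barrier needs both decaying friendship and triangles in the network. On bipartite graphs we achieve the factor $\frac{1+\rho}{2}+\epsilon$. For $\alpha_1>0$ and $\alpha_2<1$, this is optimal under the Small Set Expansion Hypothesis. For $0<\alpha_1=\alpha_2<1$, a randomized algorithm beats $\rho$ in expectation on all graphs. The NP-hardness result extends to convex contribution games.

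## 1 Introduction

Players who care about their friends are reluctant to break up their friends' matches. Friendship therefore enlarges the set of stable matchings, and the new ones can be much better than the old. Anshelevich, Bhardwaj and Hoefer [1] quantified this effect with a tight bound on the price of stability. They attained the bound with a polynomial-time algorithm, Best-Relaxed-Blocking-Pair.

Tightness of this bound says only that some games have no better stable matching. In a given game there may be a far better one, and the algorithm may miss it. Indeed, the algorithm deliberately ignores part of the social context. It resolves *relaxed* blocking pairs, treating a player as a stranger to her new partner's old partner even when the two are friends. It is natural to expect that an algorithm that takes these friendships into account could guarantee more.

We show that no efficient algorithm can. As soon as friends count for more than friends of friends, the price of stability bound is also the threshold of efficient approximation.

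### 1.1 Stable Matching with Friendship

A game consists of a graph $G=(V,E)$ with rational rewards $r_e>0$. We assume equal sharing throughout. In a matching $M$, a node $v$ receives $R_v=R_v(M)$, the reward of its edge, or $0$ if it is unmatched. Its perceived utility is
$$U_v=R_v+\sum_{u\ne v}\alpha_{\mathrm{dist}(u,v)}R_u .$$
The vector $1\ge\alpha_1\ge\alpha_2\ge\dots\ge0$ is fixed, with $\alpha_1$ and $\alpha_2$ rational. An edge *blocks* $M$ if both endpoints strictly increase their perceived utility by matching to each other. A matching is *stable* if no edge blocks it.

The weight $w(M)=\sum_{e\in M}r_e$ is half the social welfare, and a *social optimum* is a matching of maximum weight. We write $M^*$ for a stable matching of maximum weight. A *$c$-approximation* finds, in polynomial time, a stable matching $M$ with $c\cdot w(M)\ge w(M^*)$. Put
$$\theta=\frac{\alpha_1+\alpha_2}{1+\alpha_1},\qquad \rho=\frac{2}{1+\theta}=\frac{2+2\alpha_1}{1+2\alpha_1+\alpha_2},\qquad \bar\rho=\frac{1+\rho}{2}.$$
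Best-Relaxed-Blocking-Pair is a $\rho$-approximation [1, Theorems 3 and 4]. The condition $0<\theta<1$ excludes only the case without friendship ($\alpha_1=0$) and the case $\alpha_2=1$, where $\rho=1$.

### 1.2 Our Results

For every $\epsilon>0$ we show the following.

- If $\alpha_1>\alpha_2$, it is NP-hard to tell whether a game has price of stability $1$ or at least $\rho-\epsilon$ (Theorem 1). Hence Best-Relaxed-Blocking-Pair has the optimal approximation factor unless $\mathsf{P}=\mathsf{NP}$. This remains true when all rewards are distinct.

- On bipartite graphs there is a $(\bar\rho+\epsilon)$-approximation (Theorem 2). If $0<\theta<1$, the factor $\bar\rho-\epsilon$ is NP-hard under the Small Set Expansion Hypothesis (Theorem 3).

- If $0<\theta<1$ and either $\alpha_1=\alpha_2$ or the graph is triangle-free, a randomized algorithm achieves a constant factor strictly below $\rho$ in expectation (Theorem 4).

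Thus, for $0<\theta<1$ and assuming $\mathsf{NP}\neq\mathsf{RP}$, *the factor of [1] is best possible if and only if $\alpha_1>\alpha_2$.* For example, with $\alpha_1=\frac12$ and $\alpha_2=0$ the threshold is $\frac32$ on general graphs. On bipartite graphs it is $\frac54$, under the hypothesis above.

Theorem 5 transfers the NP-hardness to convex contribution games, where it again matches the algorithms of [1].

We do not determine the exact threshold for $0<\alpha_1=\alpha_2<1$ on general graphs. It is less than $\rho$. It is at least $\bar\rho$ unless Vertex Cover can be approximated within a constant below 2 (Theorem 3).

### 1.3 Related Work

The closest work is [1] and its journal version [2]. To our knowledge, $\rho$ was the best approximation factor known in this model, even on bipartite graphs, and no inapproximability bound was known. Hoefer and Wagner [12] proved that reachability questions for friendship matching are NP-complete. In the different model of multiplicatively approximate stability, Fernandez Abad, Klumper and Schäfer [10] proved that maximizing welfare exactly is NP-hard.

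Much more is known about maximizing the *size* of a stable matching in a bipartite graph. The factor $3/2$ is achievable with ties [16], for social stability [4], and for additive improvement thresholds [7]. Conditional lower bounds of $3/2$ appear in [4, 8]. Our Theorem 3 adapts the reductions in those two papers to friendship.

We also borrow several techniques.

- Theorem 1 starts from the consistency graph of Feige et al. [9]. The step specific to friendship encodes its constraints in triangles of the network.
- Theorem 2 lets a linear program guide deferred acceptance, as Lam and Plaxton [14] do. It uses discretized and bounded side payments in the spirit of [6, 11].
- Theorem 4 optimizes a power of the rewards, a device known from Berman's local search [5].

## 2 Blocking Pairs and Conflicts

Let $\theta'=\frac{2\alpha_1}{1+\alpha_1}\ge\theta$. Write $\theta_{uz}=\theta'$ if $uz\in E$, and $\theta_{uz}=\theta$ otherwise. We recall the blocking conditions from [1, Section 2]. If $u$ or $v$ is unmatched, then $uv$ blocks exactly when $r_{uv}>\max\{R_u,R_v\}$. If $uw$ and $vz$ are distinct edges of $M$, then $uv$ blocks exactly when
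$$r_{uv}>r_{uw}+\theta_{uz}\,r_{vz}\quad\text{and}\quad r_{uv}>r_{vz}+\theta_{vw}\,r_{uw}.\tag{1}$$

Define $N(a,b)=\max\{a,b\}+\theta\min\{a,b\}$, which is nondecreasing in both arguments. An edge $uv$ is a *relaxed blocking pair* if $r_{uv}>N(R_u,R_v)$. Every blocking pair is a relaxed blocking pair. The converse holds if $\alpha_1=\alpha_2$ or $G$ is triangle-free.

**Definition 1.** A *conflict* of $M$ is a relaxed blocking pair with both endpoints matched.

Both of our algorithms end with the following procedure, **Repair**. It performs the two kinds of deviation of [1] in separate phases.

1. While there is a conflict, insert a heaviest one and remove the two edges it touches.
2. While some edge with an unmatched endpoint blocks, insert a heaviest such edge and remove the edge it touches, if any.

**Lemma 1.** *Repair turns any matching $M$ into a stable matching in polynomial time. The edges inserted in Phase 1 form a set $C$ of disjoint conflicts of $M$, and the output has weight at least*
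$$w(M)-(1-\theta)\sum_{uv\in C}\min\{R_u(M),R_v(M)\}.$$

*Proof.* In Phase 1 no node becomes matched, and no node that stays matched loses reward. So no new conflict appears. After $uv$ is inserted, a conflict at $u$ or $v$ would be heavier than $uv$, contrary to the choice of $uv$. Hence each step replaces two edges of the original $M$. It loses $R_u+R_v-r_{uv}<(1-\theta)\min\{R_u,R_v\}$.

Suppose a step of Phase 2 inserts $uv$ and creates a conflict. This conflict must involve a newly matched node, say $v$, and a node $z\notin\{u,v\}$. Then $r_{vz}>r_{uv}$ and $r_{vz}>R_z$, so $vz$ would have been chosen instead. Thus Phase 2 creates no conflict, and its output is stable. Each step adds an edge or replaces an edge by a heavier one. The weight therefore increases, and there are at most $|V||E|$ steps. ∎

## 3 Friendship that Decays with Distance

In this section $\alpha_1>\alpha_2$, so $\theta'>\theta$. By (1), whether $uv$ blocks then depends on *who* the current partners are, and not only on their rewards. We use this to encode a labeling problem.

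### 3.1 Two Auxiliary Lemmas

Call $\{i\}\times[q]$ the $i$-th *class* of $[k]\times[q]$. The first lemma is a standard consequence of the PCP theorem [3, 9].

**Lemma 2.** *For every $\delta>0$ there is $q\ge3$ such that, given a graph $H$ on $[k]\times[q]$ with no edge inside a class, it is NP-hard to distinguish these cases.*

- *Yes: some independent set meets every class.*
- *No: every independent set meets at most $\delta k$ classes.*

*Proof.* For some $\kappa>0$ it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a $1-\kappa$ fraction of the clauses can be satisfied. Create one class for each $\ell$-tuple of clauses. Its $q=3^\ell$ nodes are the ways to select one literal from each clause of the tuple. Join two nodes of different classes if together they contain a variable and its negation.

A satisfying assignment gives an independent set that meets every class. Conversely, suppose an independent set meets at least two classes. One of its nodes from each of these classes gives a consistent set of literals, which satisfies all clauses of the corresponding tuples. In the unsatisfiable case, an independent set therefore meets at most $\max\{1,(1-\kappa)^\ell k\}$ classes. For a large constant $\ell$ this is at most $\delta k$. ∎

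A pair of players will be able to forbid only one pair of labels. The next lemma lets us spread all forbidden pairs over many copies of the players.

**Lemma 3.** *For all $q$ and $\delta>0$ there are $L$ and $\chi:[L]^2\to[q]^2$ such that $\chi$ takes all $q^2$ values on every set $A\times B$ with $|A|,|B|\ge\delta L/q$.*

*Proof.* A uniformly random $\chi$ fails with probability at most $4^Lq^2\exp(-\delta^2L^2/q^4)$. This is less than 1 for large $L$. ∎

### 3.2 The Game

Fix a rational $\delta$ with $0<\delta<\theta'-\theta$, and put $t=1+\theta+\delta$. Then $\delta<\frac12$ and
$$1+\theta<t<1+\theta'\le2.$$
Take $H$ from Lemma 2 and the constant-size map $\chi$ from Lemma 3.

The game has $n=kL$ *hubs* $(i,c)\in[k]\times[L]$, and we say that $(i,c)$ belongs to class $i$. Each hub $u$ has $q$ private *ports* $u[1],\dots,u[q]$. It is joined to each of them by a *port edge* of reward 1.

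Now consider hubs $u=(i,c)$ and $v=(j,d)$ with $i<j$, and let $(a,b)=\chi(c,d)$. If $(i,a)$ and $(j,b)$ are adjacent in $H$, add the following edges:

- a *heavy* edge $uv$ of reward $t$;
- *light* edges of reward $\delta$ from $v$ to every port of $u$ except $u[a]$;
- *light* edges of reward $\delta$ from $u$ to every port of $v$ except $v[b]$.

The reward of every edge is at most its number of hub endpoints. So the social optimum has weight exactly $n$, attained by matching every hub to one of its own ports.

**Lemma 4.** *Let $uv$ be a heavy edge created for $(a,b)$. If $u$ is matched to $u[a']$ and $v$ to $v[b']$, then $uv$ blocks if and only if $(a',b')=(a,b)$.*

*Proof.* Since $1+\theta<t<1+\theta'$, the first inequality of (1) holds exactly when $u$ is not adjacent to $v[b']$. Only the pair $\{u,v\}$ can create that edge, so this means $b'=b$. In the same way, the second inequality means $a'=a$. ∎

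### 3.3 Lower Bound on the Approximation Factor

**Theorem 1.** *Let $\alpha_1>\alpha_2$ and $\epsilon>0$. It is NP-hard to distinguish games in which some social optimum is stable from games in which every stable matching has at most a $1/\rho+\epsilon$ fraction of the optimal weight. Hence there is no $(\rho-\epsilon)$-approximation unless $\mathsf{P}=\mathsf{NP}$, even on games with a stable social optimum.*

*Proof.* Take $\delta\le\epsilon/3$ in the construction above.

*Yes case.* Let $\{(i,\sigma(i)):i\in[k]\}$ be independent in $H$. Match each hub $u$ of class $i$ to $u[\sigma(i)]$. This is a social optimum. No port edge or light edge blocks, because its hub already receives 1. By Lemma 4, a blocking heavy edge between classes $i$ and $j$ would make $(i,\sigma(i))$ and $(j,\sigma(j))$ adjacent. So the matching is stable.

*No case.* Let $M$ be stable. Call a class *crowded* if more than $\delta L$ of its hubs are matched through port edges. Each crowded class $i$ has a label $\sigma(i)$ such that at least $\delta L/q$ of its hubs $u$ are matched to $u[\sigma(i)]$.

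Suppose that $(i,\sigma(i))$ and $(j,\sigma(j))$ are adjacent in $H$ for two crowded classes $i<j$. By Lemma 3, among the hubs just described there are $(i,c)$ and $(j,d)$ with $\chi(c,d)=(\sigma(i),\sigma(j))$. They are joined by a heavy edge, and it blocks by Lemma 4. This is a contradiction.

Hence the nodes $(i,\sigma(i))$ are independent, and at most $\delta k$ classes are crowded. So $M$ has at most $\delta k\cdot L+k\cdot\delta L=2\delta n$ port edges. Heavy and light edges contribute at most $t/2$ per hub. Therefore
$$w(M)\le 2\delta n+\frac{tn}{2}\le\Big(\frac1\rho+3\delta\Big)n.\qquad∎$$

**Corollary 1.** *If $\alpha_1>\alpha_2$, the factor $\rho-\epsilon$ is NP-hard even when all rewards are distinct.*

*Proof.* Attach a new leaf to every port by an edge of reward $\delta/q$. These edges have total weight $\delta n$. In the Yes case, match the unused ports to their leaves. An unused port edge now satisfies $1<N(1,\delta/q)$, so every edge outside the matching fails to block by a constant margin. The blocking inequalities used in the No case also hold by a constant margin. A sufficiently small perturbation makes all rewards distinct and preserves both arguments. ∎

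**Discussion.** Without friendship, distinct rewards make the problem trivial, because the greedy matching is the only stable one. Any positive amount of local friendship ($\alpha_1>0=\alpha_2$) makes it NP-hard to improve on the factor $\rho$, which is close to 2 when $\alpha_1$ is small.

## 4 Bipartite Graphs

The reduction above depends on the triangles formed by light edges. We now show that on bipartite graphs the loss $\rho-1$ can be halved. The case $\theta=1$ is trivial, so assume $\theta<1$ and put
$$\eta=\bar\rho-1=\frac{1-\theta}{2(1+\theta)}.$$

### 4.1 A Linear Program

A *bad triple* $(e,g,f)$ consists of an edge $g=uv$ and edges $e\ni u$, $f\ni v$ with $r_g>N(r_e,r_f)$. For edge variables $\lambda\geq 0$ and $e\ni v$, let
$$F_v(e)=\sum_{e'\ni v:\ r_{e'}\le r_e}\lambda_{e'}.$$
We maximize $\sum_e\lambda_er_e$ subject to $\sum_{e\ni v}\lambda_e\le1$ for every node $v$, and
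$$F_u(e)+F_v(f)\le1\quad\text{for every bad triple }(e,uv,f).\tag{2}$$
The indicator vector of a stable matching is feasible, since a violation of (2) would make $uv$ a blocking pair. Fix an optimal solution $\lambda$. Its value is at least $w(M^*)$.

Let $h$ be the tangent at $F=\frac12$ to the concave function $F/(\eta+F)$, namely
$$h(F)=\frac{1+\theta}{2}+\frac{1-\theta^2}{2}\Big(F-\frac12\Big).$$
It is increasing, with $h(0)=(1+\theta)^2/4>0$ and $h(1)=1-(1-\theta)^2/4\le 1$. The *cap* of $v$ on $e$ is
$$c_v(e)=r_e\,h(F_v(e)).$$
A heavier edge at $v$ has a strictly larger cap.

**Lemma 5.** *For every bad triple $(e,g,f)$ with $g=uv$, we have $c_u(e)+c_v(f)<r_g$.*

*Proof.* Let $h_1=h(F_u(e))$ and $h_2=h(F_v(f))$. By (2), $h_1+h_2\le1+\theta$. Assume without loss of generality that $r_e\ge r_f$. Then
$$r_eh_1+r_fh_2=(r_e-r_f)h_1+r_f(h_1+h_2)\le r_e+\theta r_f<r_g.\qquad∎$$

**Lemma 6.** *For every node $v$ and every $\pi\ge0$,*
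$$\sum_{e\ni v:\ c_v(e)\le\pi}\lambda_e\,(r_e-\pi)^+\le\eta\,\pi .$$

*Proof.* Let $e$ be a heaviest edge in the sum, and let $F=F_v(e)$. The sum is at most $F(r_e-\pi)^+$. Since $h$ lies above $F/(\eta+F)$, we have $r_eF/(\eta+F)\le c_v(e)\le\pi$. This rearranges to $F(r_e-\pi)\le\eta\pi$. ∎

### 4.2 Capped-Shares Algorithm

Fix an integer $J\ge2$. The payments below are only a device of the algorithm.

1. For each edge $g=uv$, with $u$ on the left side, form a set $S_g$. It contains the numbers $jr_g/J$ for $0\le j\le J$. For each bad triple $(e,g,f)$, it also contains the midpoint of the interval $(c_u(e),\,r_g-c_v(f))$, which is nonempty by Lemma 5.
2. Replace $g$ by parallel *contracts*, one for each $s\in S_g$. This contract pays $\min\{s,c_u(g)\}$ to $u$ and $\min\{r_g-s,c_v(g)\}$ to $v$.
3. Let each node rank its contracts by payment, breaking ties arbitrarily, and run deferred acceptance. Let $M$ be the set of edges underlying the chosen contracts.
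4. Output Repair$(M)$.

Let $\pi_v$ be the payment to $v$ after Step 3, with $\pi_v=0$ if $v$ is unmatched. Deferred acceptance guarantees that no contract pays both of its endpoints strictly more than $\pi$. Also, $\sum_v\pi_v\le w(M)$.

**Theorem 2.** *For every $\epsilon>0$ there is a $(\bar\rho+\epsilon)$-approximation on bipartite graphs.*

*Proof.* First we show that $M$ has no conflict. Otherwise there is a bad triple $(e,g,f)$ with $g=uv$ and $e,f\in M$. Let $s$ be its midpoint from Step 1. Then
$$\pi_u\le c_u(e)<\min\{s,c_u(g)\},\qquad \pi_v\le c_v(f)<\min\{r_g-s,c_v(g)\}.$$
So this contract pays both endpoints more, which is impossible. By Lemma 1, the output is stable and has weight at least $w(M)$.

Next consider any edge $g=uv$ with $c_u(g)>\pi_u$ and $c_v(g)>\pi_v$. No $s\in S_g$ lies in the interval $(\pi_u,r_g-\pi_v)$, and so $\pi_u+\pi_v\ge(1-1/J)r_g$. Consequently, every edge $g=uv$ satisfies
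$$\Big(1-\frac1J\Big)r_g\le\pi_u+\pi_v+\sum_{x\in\{u,v\}:\ c_x(g)\le\pi_x}(r_g-\pi_x)^+.$$
Multiply by $\lambda_g$, sum over all edges, and apply Lemma 6. This gives
$$\Big(1-\frac1J\Big)w(M^*)\le(1+\eta)\sum_v\pi_v\le\bar\rho\,w(M).$$
The running time is polynomial in $J$ and the input size, so a large constant $J$ proves the theorem. ∎

### 4.3 A Matching Lower Bound

We use the following result of Manurangsi [15, Lemma 9]. Assume the Small Set Expansion Hypothesis, and let $\delta>0$. Given a bipartite graph with $m$ nodes on each side, it is NP-hard to distinguish whether it contains $K_{(1/2-\delta)m,(1/2-\delta)m}$ or contains no $K_{\delta m,\delta m}$.

**Theorem 3.** *Let $0<\theta<1$ and $\epsilon>0$.*

*(a) Under the Small Set Expansion Hypothesis, the factor $\bar\rho-\epsilon$ is NP-hard on bipartite graphs.*

*(b) A $(\bar\rho-\epsilon)$-approximation on general graphs yields a polynomial-time approximation of Vertex Cover within a constant less than 2.*

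The conclusion of (b) is NP-hard under the Unique Games Conjecture [13]. A recent preprint proves this hardness unconditionally [18].

*Proof.* Let $K$ be a complete graph or a balanced complete bipartite graph on $n$ nodes, and let $H$ be a spanning subgraph. Fix $0<\delta\le\theta$. Give the edges of $H$ reward $1+\theta+\delta$, and give the other edges of $K$ reward $1+\theta$. Attach a leaf to every node of $K$ by an edge of reward 1.

Suppose $I$ is independent in $H$ and $K-I$ has a perfect matching. Use that matching, and match the nodes of $I$ to their leaves. No leaf edge blocks. An edge inside $I$ has reward $1+\theta=N(1,1)$. Every other edge of $K$ has reward at most $1+2\theta=N(1+\theta,1)$. So this matching is stable, and
$$w(M^*)\ge\tfrac{1+\theta}{2}\,n+\tfrac{1-\theta}{2}\,|I|.\tag{3}$$

Conversely, let $M$ be stable, and let $I(M)$ be the set of nodes matched to their leaves. By (1), $I(M)$ is independent in $H$. Moreover,
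$$w(M)\le\tfrac{1+\theta+\delta}{2}\,n+\tfrac{1-\theta}{2}\,|I(M)|.\tag{4}$$
Every node of $K$ is matched, since otherwise its leaf edge blocks. Hence, if $K$ is bipartite, $I(M)$ has equally many nodes on the two sides.

The ratio of (3) to (4) tends to $\frac{3+\theta}{2+2\theta}=\bar\rho$ as $|I|/n\to\frac12$, $|I(M)|/n\to0$ and $\delta\to0$. Part (a) follows by taking $H$ to be the bipartite complement of Manurangsi's graph.

For (b), let $H$ be a Vertex Cover instance and let $K$ be complete. By the Nemhauser–Trotter theorem [17], we may assume that the minimum cover has size $\tau\ge n/2$. We may also assume that $n$ is large. Run the approximation algorithm and output the complement of $I(M)$.

Let $\delta$ and $\beta>0$ be small compared with $\epsilon$. If $\tau\ge(\frac12+\beta)n$, then every cover has size at most $2\tau/(1+2\beta)$. Otherwise (3) applies to a set $I$ with $|I|\ge(\frac12-\beta)n-1$. Then (4) forces $|I(M)|\ge\beta n$, and our cover has size at most $2(1-\beta)\tau$. ∎

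## 5 Altruism in General Graphs

In this section $0<\theta<1$, and either $\alpha_1=\alpha_2$ or $G$ is triangle-free. So $M^*$ has no relaxed blocking pair. Odd cycles prevent the use of deferred acceptance, and we take a different route. We first find a $\rho$-approximate stable matching whose worst case is very rigid, and then improve it in that case.

### 5.1 Structure of the Worst Case

Define $p\in(1,\infty)$ by $2^{1/p}=1+\theta$. The convex function $x\mapsto(1+x^p)^{1/p}$ agrees with $1+\theta x$ at $0$ and at $1$. Hence
$$(a^p+b^p)^{1/p}\le N(a,b)\quad\text{for all }a,b\ge0.\tag{5}$$
Let $M_0$ be a matching that maximizes $\sum_{e\in M_0}r_e^p$. By (5), inserting a relaxed blocking pair would increase this sum. So $M_0$ has none, and it is stable.

For $f\in M_0$, put $s_f=r_f/(1+\theta)$, so that $r_f^p=2s_f^p$. Let $S=\sum_{f\in M_0}s_f$. Fix a small rational constant $\gamma$ with $0<\gamma\le\min\{\theta,1/50\}$.

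**Definition 2.** Let $u$ be an endpoint of $f\in M_0$. An edge $ux$ is an *option* of $u$, with *far end* $x$, if $|r_{ux}-s_f|\le\gamma s_f$ and $R_x(M_0)\le\gamma s_f$. The edge $f$ is *good* if both of its endpoints are matched in $M^*$ through options.

**Lemma 7.** *We have $w(M^*)\le\rho\,w(M_0)$. Moreover, there is $\xi=\xi(\gamma,\theta)>0$ such that, if $w(M^*)\ge(\rho-\xi)w(M_0)$, then the edges of $M_0$ that are not good have total weight at most $\gamma\,w(M_0)$.*

*Proof.* The graph $M_0\cup M^*$ is bipartite, and $M_0$ is a maximum matching in it for the weights $r_e^p$. By linear programming duality, there are numbers $\pi_v\ge0$ with $\pi_u^p+\pi_v^p\ge r_{uv}^p$ on its edges. Equality holds on $M_0$, and $\pi_v=0$ if $M_0$ misses $v$. Therefore
$$\rho\,w(M_0)-w(M^*)=\sum_{uv\in M_0}(\rho r_{uv}-\pi_u-\pi_v)+\sum_{ux\in M^*}(\pi_u+\pi_x-r_{ux})+\sum_{v\notin V(M^*)}\pi_v .$$
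Call the summands *slacks*. They are all nonnegative, since $\rho=2^{1-1/p}$. This proves the first claim.

For $f=uv\in M_0$, let $\sigma(f)$ be the sum of the following slacks:

- that of $f$;
- those of the $M^*$-edges at $u$ and $v$, or of the nodes themselves if $M^*$ misses them;
- those of the $M_0$-edges at the other ends of these $M^*$-edges.

Each slack is counted for at most three edges $f$. So $\sum_f\sigma(f)\le3\xi\,w(M_0)$.

We claim that there is $\beta=\beta(\gamma,\theta)>0$ such that $\sigma(f)\le\beta r_f$ makes $f$ good. To see this, scale so that $s_f=1$, and consider any sequence of instances with $\sigma(f)\to0$. We have $\pi_u^p+\pi_v^p=2$ and $\pi_u+\pi_v\to2$. By strict convexity, $\pi_u,\pi_v\to1$. So $u$ eventually has an edge $ux\in M^*$, and
$$\pi_u+\pi_x-(\pi_u^p+\pi_x^p)^{1/p}\to0 .$$
This expression is nondecreasing in both variables and positive when both are positive. Hence $\pi_x\to0$, and then $r_{ux}\to1$. If $x$ lies on an edge $g\in M_0$, the slack of $g$ is at least $(\rho-1)r_g-\pi_x$, so $r_g\to0$. Thus $ux$ is eventually an option. The same holds at $v$, which proves the claim.

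The edges that are not good thus weigh at most $(3\xi/\beta)\,w(M_0)$. Take $\xi=\gamma\beta/3$. ∎

### 5.2 Random-Split Algorithm

Let $\delta=1/24$.

1. Start from $M_0$, with no node *taken*. Process the edges of $M_0$ in nonincreasing order of reward.
2. Independently *select* each edge $f$ with probability $\delta$, and order its endpoints uniformly at random.
3. Suppose $f$ is selected and is still in the matching. The first endpoint picks its heaviest option whose far end is not taken. The second does the same, also avoiding the far end just picked. If both succeed, *split* $f$: insert the two options, remove the edges they touch, and mark the two far ends as taken.
4. Let $M'$ be the resulting matching. Output the heavier of $M_0$ and Repair$(M')$.

An inserted option is never removed in Step 3. Taken nodes are not reused, and the endpoints of an earlier split edge have too much reward in $M_0$ to be far ends later. Splitting $f$ increases the weight by at least $(1-\theta-4\gamma)s_f$.

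A node matched in $M'$ is *inner* if it is an endpoint of a split edge, *outer* if it is taken, and *old* otherwise. It is *unlucky* if $R_v(M')<R_v(M^*)$, and *lucky* otherwise. For a split edge $f$, let $b_f$ be its number of unlucky endpoints. Constants hidden in $O(\cdot)$ depend only on $\theta$.

**Lemma 8.** *If $w(M^*)\ge(\rho-\xi)w(M_0)$, then Repair$(M')$ has weight at least*
$$w(M_0)+(1-\theta)\sum_{f\text{ good and split}}(1-b_f)\,s_f-O(\gamma^{1/p})\,S .$$

*Proof.* Outer and old nodes receive at least as much in $M'$ as in $M_0$. Since $M_0$ has no relaxed blocking pair, every conflict of $M'$ has an inner endpoint. Since $M^*$ has none either, every conflict has an unlucky endpoint. We bound the loss on each of the disjoint conflicts of Lemma 1, using the first of the following cases that applies.

*Case 1: an inner or old endpoint lies on an edge $f\in M_0$ that is not good.* The loss is at most $r_f$. By Lemma 7, these losses total at most $2\gamma\,w(M_0)$.

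*Case 2: an inner endpoint is unlucky.* It lies on a good split edge $f$, and the loss is at most $(1-\theta)(1+\gamma)s_f$. This happens at most $b_f$ times for $f$.

*Case 3: neither of the above.* The conflict is $uz$, where $u$ is a lucky endpoint of a good split edge $f=uv$, and $z$ is unlucky and not inner. Old nodes on good edges are lucky, because $\gamma\le\theta$. So $z$ is outer.

The node $v$ has an option $vy$ with $y\ne z$. Otherwise its edges in $M'$ and in $M^*$ would both be $vz$, and $z$ would be lucky. Inserting $uz$ and $vy$ into $M_0$ cannot increase the sum of $p$-th powers, so
$$r_{uz}^p+r_{vy}^p\le2s_f^p+R_z(M_0)^p+(\gamma s_f)^p.\tag{6}$$
By (5), $r_{uz}^p>R_u(M')^p+R_z(M')^p$. Both $R_u(M')$ and $r_{vy}$ are at least $(1-\gamma)s_f$. Since $z$ is outer, $R_z(M_0)\le R_z(M')/2$. Substituting into (6) gives
$$\tfrac12R_z(M')^p\le\big(2+\gamma^p-2(1-\gamma)^p\big)s_f^p\le(2p+1)\gamma\,s_f^p.$$
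The loss is therefore $O(\gamma^{1/p})s_f$, and it occurs at most twice for each $f$.

Subtracting these losses from the gains of the splits proves the lemma. ∎

### 5.3 Upper Bound on the Approximation Factor

**Theorem 4.** *Let $0<\theta<1$, and suppose that $\alpha_1=\alpha_2$ or $G$ is triangle-free. There is $c=c(\theta)>0$ such that Random-Split, with a suitable $\gamma$, returns in polynomial time a stable matching $M$ with $(\rho-c)\,\mathbb E[w(M)]\ge w(M^*)$.*

*Proof.* If $w(M^*)<(\rho-\xi)w(M_0)$, then $M_0$ already suffices. So assume that Lemma 8 applies.

Call a good edge *fresh* if, when its turn comes, neither its endpoints nor their $M^*$-partners are taken. A split edge $g$ takes two nodes, and each of them spoils at most two later edges $f$. These satisfy $s_f\le s_g$. Hence the expected sum of $s_f$ over good edges that are not fresh is at most $4\delta S$. Whether $f$ is fresh is independent of the random choices made for $f$.

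Let $f=uv$ be fresh and selected. Its first endpoint can pick its $M^*$-edge, so $b_f\le1$ if $f$ is split. We claim that in at least one of the two orders, $f$ is split with $b_f=0$. If the first choices of $u$ and $v$ have different far ends, both get their first choice. Otherwise the common far end differs from one of the two $M^*$-partners, say from that of $v$. Then $v$ can still pick its $M^*$-edge when $u$ goes first. This proves the claim.

So a fresh selected edge contributes at least $s_f/2$ in expectation to the sum in Lemma 8. Any other selected good edge contributes at least $-s_f$. The expectation of that sum is thus at least
$$\delta\Big(\frac{1-\gamma-4\delta}{2}-4\delta\Big)S=\frac1{24}\Big(\frac14-\frac\gamma2\Big)S\ge\frac{S}{100}.$$
Choose $\gamma$ so small that the error term in Lemma 8 is at most $(1-\theta)S/200$. Since $S\ge w(M_0)/2$, we obtain
$$\mathbb E[w(M)]\ge\Big(1+\frac{1-\theta}{400}\Big)w(M_0).$$
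Together with $w(M^*)\le\rho\,w(M_0)$, this gives the claimed factor.

Finally, the numbers $r_e^p$ may be irrational, so we compute $M_0$ from approximations with polynomially many bits. This keeps $M_0$ stable, because a positive difference $r_{uv}-N(R_u,R_v)$ is a rational of polynomial length. The other two uses of the optimality of $M_0$ are Lemma 7 and (6). Both tolerate a relative error that is small compared with $\xi$ and $\gamma$. ∎

**Corollary 2.** *Assume $\mathsf{NP}\ne\mathsf{RP}$ and $0<\theta<1$. A randomized polynomial-time algorithm can achieve a constant factor below $\rho$ in expectation, on all graphs, if and only if $\alpha_1=\alpha_2$.*

*Proof.* One direction is Theorem 4. For the other, let $\alpha_1>\alpha_2$ and take $\epsilon$ small in Theorem 1. On Yes instances, such an algorithm would output a stable matching of weight above $(1/\rho+\epsilon)n$ with constant probability. No instances have no such matching. ∎

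## 6 Convex Contribution Games

In a convex contribution game, each node divides a budget among its incident edges. Both endpoints of $e$ receive $f_e(x,y)$, where $x$ and $y$ are their contributions. A *pairwise equilibrium* admits no improving deviation by one or two players.

A pairwise equilibrium within a factor $\rho$ of the optimum can be found in polynomial time [1, Corollary 7]. Under local friendship ($\alpha_2=0$), this holds even if budgets must be spent in full [1, Theorem 15]. Both guarantees are optimal when $\alpha_1>\alpha_2$.

**Theorem 5.** *Let $\alpha_1>\alpha_2$ and $\epsilon>0$. In convex contribution games with equal sharing and unit budgets, it is NP-hard to approximate the welfare of the best pairwise equilibrium within $\rho-\epsilon$. If $\alpha_2=0$, this also holds when budgets must be spent in full.*

*Proof.* Take the graph of Section 3.2, and set
$$f_e(x,y)=r_e\,(2x-1)^+(2y-1)^+.$$
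This function is nondecreasing and convex in each argument, vanishes when either argument is 0, and has $f_e(1,1)=r_e$.

In any profile, the edges with positive reward form a matching $M$, since both endpoints of such an edge contribute more than $\frac12$. In a pairwise equilibrium both contribute 1. Otherwise one of them could raise the reward of that edge without lowering any other reward. Now suppose that a pair blocking $M$ moves both budgets to its common edge. This produces exactly the rewards of the matching after the deviation, so both players improve. Hence $M$ is stable, and the No case of Theorem 1 carries over to both versions of the game.

In the Yes case, the stable matching of weight $n$ gives a pairwise equilibrium with the same rewards by [1, Theorem 12]. When budgets must be spent and $\alpha_2=0$, we use [1, Theorem 14] instead. It gives the same conclusion for a stable matching with no *forbidden* edge, and each endpoint of a forbidden edge has a neighbor of degree one. Our matching consists of port edges, and every neighbor of a port is a hub of degree at least $q\ge3$. So it has no forbidden edge. ∎
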